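# A Short Proof of the Conjugacy of M-convex and L-convex Functions

Claude

*Autonomous unpublished manuscript*

## — Closed Proper Convex Functions over the Real Space —

**Abstract**

Murota and Shioura proved that the Legendre–Fenchel transformation interchanges the closed proper M-convex functions and the closed proper L-convex functions on $\mathbf R^n$. We give a short proof of this theorem in the same generality, using only textbook convex analysis. In one direction, a quadratic perturbation and a single exchange show that the gradient of the perturbed conjugate has a monotonicity property, which integrates to L-convexity. In the other direction, the exchange partner and the step length are read off from the slopes of finitely many convex functions of one variable. No structure theory of either class and no alternative exchange axiom is needed.

**Keywords:** discrete convex analysis, M-convex function, L-convex function, conjugate function, submodularity.

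## 1 Introduction

Discrete convex analysis rests on two notions of convexity, one defined by an exchange axiom and the other by submodularity. Murota [10, 11] showed that they are conjugate to each other on the integer lattice. Murota and Shioura carried this result over to polyhedral functions [12] and then to all closed proper convex functions [13, 14]. The purpose of the present paper is to simplify the proof of the last result.

We recall the definitions; the notation is explained in Section 2.1. A closed proper convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* when it has the following property.

**(M-EXC)** For all $x,y\in\operatorname{dom}f$ and $i\in\operatorname{supp}^+(x-y)$, there are $j\in\operatorname{supp}^-(x-y)$ and $\alpha_0>0$ with
$$f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\le f(x)+f(y)\qquad(0\le\alpha\le\alpha_0).$$

A closed proper convex function $g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *L-convex* when it has the following two properties.

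**(LF1)** $g(p\vee q)+g(p\wedge q)\le g(p)+g(q)$ for all $p,q\in\mathbf R^n$.

**(LF2)** There is $r\in\mathbf R$ with $g(p+\lambda\mathbf 1)=g(p)+\lambda r$ for all $p\in\mathbf R^n$ and $\lambda\in\mathbf R$.

Requiring (LF1) and (LF2) only for $p,q\in\operatorname{dom}g$, as in [13], gives the same class. The conjugate of $f$ is
$$f^\bullet(p)=\sup\{\langle p,x\rangle-f(x)\mid x\in\mathbf R^n\}.$$

**Theorem 1.1** (Murota–Shioura [13, 14]). *Among closed proper convex functions on $\mathbf R^n$, the following hold.*

(i) *The conjugate of an M-convex function $f$ is L-convex, and $f^{\bullet\bullet}=f$.*

(ii) *The conjugate of an L-convex function $g$ is M-convex, and $g^{\bullet\bullet}=g$.*

(iii) *The maps $f\mapsto f^\bullet$ and $g\mapsto g^\bullet$ are mutually inverse bijections between the two classes.*

The difficulty is that (M-EXC) gives no lower bound on $\alpha_0$, so it is hard to iterate and does not visibly pass to limits. The proof of (i) in [13] truncates the domain, reduces to two variables, and builds a global supermodular inequality out of small exchanges. The proof of (ii) also truncates, and then needs two further forms of the axiom: one with directional derivatives, and one with a uniform step length that survives the removal of the truncation. Their equivalence to (M-EXC) takes a separate development [13, Lemma 3.10 and Theorems 3.11–3.13]. Our proof dispenses with all of these steps. For (i) we apply (M-EXC) once, with an arbitrarily small step. For (ii) we verify (M-EXC) directly for the given function.

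Several related results are known. For set functions, the equivalence between exchange and submodularity of the conjugate is treated in [4, 15]. In continuous variables, Chen and Li [3] proved that the conjugate is submodular under a weaker exchange axiom, called S-convexity, and obtained a converse under regularity assumptions. Galichon, Hsieh and Sylvestre [6] characterized all closed proper convex functions with submodular conjugate by another exchange property, and Léger and Sylvestre [8] extended this to Banach lattices. In that property the compensating move may be spread over all of $\operatorname{supp}^-(x-y)$, whereas (M-EXC) asks for a single index.

Although we invoke none of these results, we do borrow ideas. The monotonicity in Section 3 is the gross substitutes condition of Kelso and Crawford [7]. Its connection with exchange axioms [2, 3, 5] and with submodularity of the conjugate [1, 4] is well known, and the smoothing is that of Moreau [9]. In Section 4, the device of taking the join of one family of vectors and the meet of another comes from [13, Lemma 5.5], where it is applied to exact minimizers. The inequalities of Lemma 4.2 are quantitative forms of that argument and of the lattice arguments of Topkis [17]. Our main addition is to apply the device to arbitrary vectors and to record the outcome in the univariate functions (4.5).

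Section 2 collects notation and standard facts. Sections 3 and 4 treat the two directions, independently of each other, and Section 5 combines them.

## 2 Preliminaries

### 2.1 Notation and Definitions

Let $N=\{1,\dots,n\}$. We write $\chi_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-one vector, $\langle\cdot,\cdot\rangle$ for the standard inner product, and $\|\cdot\|$ for the Euclidean norm. For $x\in\mathbf R^n$, let
$$x(N)=\sum_{i\in N}x(i),\qquad \operatorname{supp}^+(x)=\{i\mid x(i)>0\},\qquad\operatorname{supp}^-(x)=\{i\mid x(i)<0\}.$$
The symbols $\vee$ and $\wedge$ stand for componentwise maximum and minimum, and $a^+=a\vee0$ for a number or a vector $a$. Thus
$$p\vee q=p+(q-p)^+,\qquad p\wedge q=q-(q-p)^+.\tag{2.1}$$

A convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is nonempty, and *closed* if it is lower semicontinuous. The $i$-th partial derivative is written $\partial_i$.

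### 2.2 Facts from Convex Analysis

**Theorem 2.1** ([16, Th. 12.2]). *If $f$ is closed proper convex, then so is $f^\bullet$, and $f^{\bullet\bullet}=f$.*

**Proposition 2.2** (cf. [9]). *Let $f$ be closed proper convex, let $\varepsilon>0$, and put $f_\varepsilon=f+\varepsilon\|\cdot\|^2$. Then $g_\varepsilon=(f_\varepsilon)^\bullet$ is finite and continuously differentiable on $\mathbf R^n$, and $\nabla g_\varepsilon(p)$ maximizes $\langle p,\cdot\rangle-f_\varepsilon$.*

*Proof.* The function $\langle p,\cdot\rangle-f_\varepsilon$ is upper semicontinuous and is strictly concave on $\operatorname{dom}f$. It tends to $-\infty$ at infinity, because $f$ has an affine minorant. Hence it has exactly one maximizer. Its maximizers are the subgradients of $g_\varepsilon$ at $p$ [16, Th. 23.5]. A finite convex function with a unique subgradient at every point is continuously differentiable, with that subgradient as its gradient [16, Th. 25.1, Cor. 25.5.1]. □

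**Proposition 2.3.** *If a proper convex function $g$ satisfies* (LF2) *with constant $r$, then $x(N)=r$ for every $x\in\operatorname{dom}g^\bullet$.*

*Proof.* For $p\in\operatorname{dom}g$ and every $\lambda\in\mathbf R$, we have $+\infty>g^\bullet(x)\ge\langle p,x\rangle-g(p)+\lambda(x(N)-r)$. □

## 3 Conjugates of M-convex Functions

**Theorem 3.1.** *If $f$ is M-convex, then $f^\bullet$ satisfies* (LF1) *and* (LF2).

Let $f$ be M-convex, let $\varepsilon>0$, and take $f_\varepsilon$ and $g_\varepsilon$ from Proposition 2.2. The exchange axiom enters only through the next lemma.

**Lemma 3.2.** *Let $p,q\in\mathbf R^n$. If $p(i)-q(i)$ is a smallest component of $p-q$, then $\partial_ig_\varepsilon(p)\le\partial_ig_\varepsilon(q)$.*

*Proof.* The points $x=\nabla g_\varepsilon(p)$ and $y=\nabla g_\varepsilon(q)$ lie in $\operatorname{dom}f$. Suppose that $x(i)>y(i)$. Take $j$ from (M-EXC) and put $d=\chi_i-\chi_j$. Then $\langle x-y,d\rangle>0$, while $\langle p-q,d\rangle\le0$ by the choice of $i$. For small $\alpha>0$, the points $x'=x-\alpha d$ and $y'=y+\alpha d$ therefore satisfy
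$$\begin{aligned}
f(x')+f(y')&\le f(x)+f(y),\\
\|x'\|^2+\|y'\|^2&=\|x\|^2+\|y\|^2-2\alpha\langle x-y,d\rangle+4\alpha^2<\|x\|^2+\|y\|^2,\\
\langle p,x'\rangle+\langle q,y'\rangle&\ge\langle p,x\rangle+\langle q,y\rangle.
\end{aligned}$$
This is impossible, since $x$ maximizes $\langle p,\cdot\rangle-f_\varepsilon$ and $y$ maximizes $\langle q,\cdot\rangle-f_\varepsilon$. □

*Proof of Theorem 3.1.* We establish both properties for $g_\varepsilon$ and then let $\varepsilon\downarrow0$.

[(LF1) for $g_\varepsilon$] Given $p,q\in\mathbf R^n$, put $u=(p-q)^+$. The difference $(q+tu)-((p\wedge q)+tu)=(q-p)^+$ is nonnegative and vanishes at each $i$ with $u(i)>0$. Lemma 3.2 applies to each such $i$, and gives
$$\begin{aligned}
g_\varepsilon(p\vee q)-g_\varepsilon(q)&=\int_0^1\langle\nabla g_\varepsilon(q+tu),u\rangle\,dt\\
&\le\int_0^1\langle\nabla g_\varepsilon((p\wedge q)+tu),u\rangle\,dt=g_\varepsilon(p)-g_\varepsilon(p\wedge q).
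\end{aligned}$$

[(LF2) for $g_\varepsilon$] Lemma 3.2 applies to the points $p+\lambda\mathbf 1$ and $p$ in either order and for every $i$. Hence $\nabla g_\varepsilon(p+\lambda\mathbf 1)=\nabla g_\varepsilon(p)$. It follows that $g_\varepsilon(p+\lambda\mathbf 1)-g_\varepsilon(p)$ does not depend on $p$, and that its value at $p=\mathbf 0$ is $\lambda r$, where $r=\langle\nabla g_\varepsilon(\mathbf 0),\mathbf 1\rangle$. By Theorem 2.1 and Proposition 2.3, $r=x(N)$ for every $x\in\operatorname{dom}f_\varepsilon=\operatorname{dom}f$. In particular, $r$ does not depend on $\varepsilon$.

As $\varepsilon\downarrow0$, the value $g_\varepsilon(p)$ increases to
$$\sup_{\varepsilon>0}\,\sup_x\,\{\langle p,x\rangle-f(x)-\varepsilon\|x\|^2\}=f^\bullet(p),$$
as one sees by interchanging the suprema. Both properties pass to this limit. □

## 4 Conjugates of L-convex Functions

**Theorem 4.1.** *If $g$ is L-convex, then $g^\bullet$ satisfies* (M-EXC).

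Let $g$ be L-convex and $f=g^\bullet$. Fix $x,y\in\operatorname{dom}f$ and $i\in\operatorname{supp}^+(x-y)$, and put $J=\operatorname{supp}^-(x-y)$. Proposition 2.3 gives $x(N)=y(N)=r$, so $J\neq\emptyset$. We work with the function
$$\Gamma(p,q)=\bigl[f(x)+g(p)-\langle p,x\rangle\bigr]+\bigl[f(y)+g(q)-\langle q,y\rangle\bigr]\qquad(p,q\in\mathbf R^n).$$
It is convex. By the definition of $f$ and by (LF2), respectively,
$$\inf\Gamma=0,\qquad\Gamma(p+\lambda\mathbf 1,q+\mu\mathbf 1)=\Gamma(p,q)\quad(\lambda,\mu\in\mathbf R).\tag{4.1}$$
The definition of $f$ also gives, for every $d\in\mathbf R^n$,
$$f(x-d)+f(y+d)-f(x)-f(y)=\sup_{p,q}\,\{\langle q-p,d\rangle-\Gamma(p,q)\}.\tag{4.2}$$
Thus (M-EXC) asks for a linear lower bound on $\Gamma$. Submodularity enters only through the next lemma.

**Lemma 4.2.** *For all $p,q,p',q'\in\mathbf R^n$,*
$$\Gamma(p\vee p',q\wedge q')\le\Gamma(p,q)+\Gamma(p',q'),\tag{4.3}$$
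$$\langle(q-p)^+,x-y\rangle\le\Gamma(p,q).\tag{4.4}$$

*Proof.* By (LF1) and (2.1),
$$\begin{aligned}
\Gamma(p\vee p',q\wedge q')+\Gamma(p\wedge p',q\vee q')&\le\Gamma(p,q)+\Gamma(p',q'),\\
\langle(q-p)^+,x-y\rangle+\Gamma(p\vee q,p\wedge q)&\le\Gamma(p,q).
\end{aligned}$$
In each line the second term on the left is nonnegative and may be dropped. □

For $j\in J$, put $w_j=y(j)-x(j)>0$ and
$$\varphi_j(t)=\inf\{\Gamma(p,q)+w_j\,(q(j)-p(j))^+\mid p(i)=0,\ q(i)=t\}\qquad(t\in\mathbf R).\tag{4.5}$$
The added terms are chosen to cancel the negative terms of the inner product in (4.4).

**Lemma 4.3.** *Each $\varphi_j$ is finite, convex and nondecreasing, and $\inf\varphi_j=0$. Moreover,*
$$\varphi_j(\langle q-p,\chi_i-\chi_j\rangle)\le\Gamma(p,q)\qquad(p,q\in\mathbf R^n),\tag{4.6}$$
$$\sum_{j\in J}\varphi_j(t)\ge t\,(x(i)-y(i))\qquad(t\ge0).\tag{4.7}$$

*Proof.* By (4.1), any pair in $\operatorname{dom}\Gamma$ can be shifted to meet the constraints in (4.5), so $0\le\varphi_j<+\infty$. Convexity is preserved under partial minimization. For $s\ge0$, replacing $q$ by $q-s\mathbf 1$ does not increase the objective in (4.5), so $\varphi_j(t-s)\le\varphi_j(t)$.

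Neither side of (4.6) changes when multiples of $\mathbf 1$ are added to $p$ and $q$. We may thus assume $p(i)=0$ and $q(j)=p(j)$. Then $\langle q-p,\chi_i-\chi_j\rangle=q(i)$, and (4.6) is immediate from (4.5). Since $\inf\Gamma=0$, it also follows that $\inf\varphi_j=0$.

For (4.7), take any pairs $(p_j,q_j)$, $j\in J$, with $p_j(i)=0$ and $q_j(i)=t$, and set
$$p=\bigvee_{j\in J}p_j,\qquad q=\bigwedge_{j\in J}q_j.$$
Then $q(i)-p(i)=t$, and $q(j)-p(j)\le q_j(j)-p_j(j)$ for $j\in J$. Applying (4.3) repeatedly and then (4.4), we get
$$\begin{aligned}
\sum_{j\in J}\bigl[\Gamma(p_j,q_j)+w_j(q_j(j)-p_j(j))^+\bigr]
&\ge\Gamma(p,q)+\sum_{j\in J}w_j(q(j)-p(j))^+\\
&\ge\sum_{k\in N\setminus J}(q(k)-p(k))^+\,(x(k)-y(k))\\
&\ge t\,(x(i)-y(i)).
\end{aligned}$$
The last step keeps only the term $k=i$ of a sum of nonnegative terms. Taking the infimum over each pair gives (4.7). □

*Proof of Theorem 4.1.* Let $\alpha_j\ge0$ be the right derivative of $\varphi_j$ at $0$. By convexity,
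$$\varphi_j(t)\ge\varphi_j(0)+\alpha_jt\qquad(t\in\mathbf R).$$
If $\alpha_j=0$, this shows that $\varphi_j(0)=\inf\varphi_j=0$, and hence $\varphi_j(t)/t\to0$ as $t\downarrow0$. By (4.7), this cannot happen for every $j\in J$.

Choose $j\in J$ with $\alpha_j>0$, and let $0\le\alpha\le\alpha_j$. Since $\varphi_j\ge0$, we have $\varphi_j(t)\ge\max\{0,\alpha_jt\}\ge\alpha t$ for all $t\in\mathbf R$. Now (4.6) yields
$$\alpha\,\langle q-p,\chi_i-\chi_j\rangle\le\Gamma(p,q)\qquad(p,q\in\mathbf R^n).$$
By (4.2) with $d=\alpha(\chi_i-\chi_j)$, this is (M-EXC) with $\alpha_0=\alpha_j$. □

**Remark 4.4.** The zeros of $\Gamma$ are the pairs of subgradients of $f$ at $x$ and at $y$, and there may be none. For example, if $n\ge2$ and $g(p)=\log\sum_k e^{p(k)}$, then $f$ is the negative entropy on the unit simplex, which has no subgradient on the relative boundary. The truncation of $g$ in [13] serves to make subgradients exist. The argument above never needs an infimum to be attained, so such points require no separate treatment. □

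## 5 Conjugacy

*Proof of Theorem 1.1.* By Theorem 2.1, conjugation is an involution on the closed proper convex functions on $\mathbf R^n$. It sends M-convex functions to L-convex functions by Theorem 3.1, which gives (i). It sends L-convex functions to M-convex functions by Theorem 4.1, which gives (ii). Its restrictions to the two classes are therefore inverse to each other, which is (iii). □
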